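\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{hyp}[1]{\par\medskip\noindent\textbf{#1.}\itshape\ }{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\B}{\operatorname{B}}
\newcommand{\PhT}{\mathrm{P}_{h,T}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}

\title{A short proof of the geometric ergodicity of\\ Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus, Moulines and Saksman proved that the Hamiltonian Monte Carlo (HMC) algorithm, with step size $h$ and a fixed number $T$ of leapfrog steps, is geometrically ergodic for three classes of potentials. We give a short proof of this theorem which treats the three classes together. The drift condition comes from a single estimate on short trajectories, transported to the tails by a change of scale. The minorization condition comes from the least action principle. For potentials of quadratic growth, the proof also relaxes the restriction $h<\bar S/T^{3/2}$ to $h<\bar S/T$.
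\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo \cite{duane} is a Metropolis algorithm whose proposals are numerical solutions of Hamilton's equations; see \cite{brss} for a survey. Let $\pi\propto\rme^{-U}$ be a probability density on $\R^d$, with $U$ continuously differentiable, and let $H(q,p)=U(q)+\|p\|^2/2$. Fix $h>0$ and $T\in\N^*$. The leapfrog trajectory issued from $(q_0,p_0)$ is defined by
\begin{equation}\label{eq:leapfrog}
p_{k+1/2}=p_k-\tfrac h2\nabla U(q_k),\quad
q_{k+1}=q_k+hp_{k+1/2},\quad
p_{k+1}=p_{k+1/2}-\tfrac h2\nabla U(q_{k+1}).
\end{equation}
Eliminating the momenta, we see that its positions are characterized by
\begin{equation}\label{eq:positions}
q_{k+1}-q_k=hp_0-h^2\Big\{\tfrac12\nabla U(q_0)+\sum_{i=1}^k\nabla U(q_i)\Big\},\qquad 0\le k<T .
\end{equation}
Write $\Phi(q_0,p_0)=(q_T,p_T)$ and $\tPhi(q_0,p_0)=q_T$. By \eqref{eq:leapfrog}, these maps are Lipschitz if $\nabla U$ is, and locally Lipschitz if $\nabla U$ is.

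From the state $q$, the algorithm draws $p$ from the standard Gaussian density $\phi$ and moves to $\tPhi(q,p)$ with probability $\alpha(q,p)=\min\{1,\rme^{H(q,p)-H(\Phi(q,p))}\}$. Its Markov kernel is therefore
\begin{equation}\label{eq:kernel}
\PhT f(q)=\int_{\R^d}\big[\alpha(q,p)f(\tPhi(q,p))+\{1-\alpha(q,p)\}f(q)\big]\phi(p)\,\rmd p .
\end{equation}
The map $\Phi$ followed by $p\mapsto-p$ is a volume preserving involution which leaves the function $\alpha\rme^{-H}$ unchanged. Hence $\PhT$ is reversible with respect to $\pi$, and $\pi$ is invariant.

For $T=1$, geometric ergodicity was studied by Roberts and Tweedie \cite{rt}, under the hypothesis that inward proposals tend to be accepted in the tails. Livingstone, Betancourt, Byrne and Girolami \cite{lbbg} extended this approach to HMC, keeping a hypothesis of the same kind. Durmus, Moulines and Saksman \cite[Theorem~9]{dms} obtained conditions which involve only $U$, $h$ and $T$. Results for No-U-Turn samplers have since been proved under similar conditions \cite{dgksv,gkgdt}. For HMC itself, we know of no simpler proof of their theorem than the original one. That proof uses degree theory, a drift condition for the unadjusted kernel derived from the log-Sobolev inequality, a transfer of this condition to $\PhT$, and three separate term by term analyses of the energy error.

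We prove the whole of this theorem by a shorter route, based on three observations.
\begin{enumerate}[(1)]
\item The leading part of the energy error telescopes along the trajectory. The distance to the origin and the energy can then be controlled by the same first order Taylor expansion between $q_0$ and $q_T$.
\item After a change of scale, a trajectory issued from the tails becomes a short trajectory which starts on the unit sphere, almost at rest. This holds in each of the three cases of the theorem, so one lemma covers them all.
\item The momentum may be kept fixed while $\|q\|\to\infty$. Dominated convergence then gives the drift condition directly for $\PhT$.
\end{enumerate}
The only result on Markov chains needed for geometric ergodicity is Harris' theorem. No statement of \cite{dms} is used.

Several ingredients are borrowed. The plan of showing that proposals from the tails point inwards and are accepted, and the Lyapunov function, are those of \cite{rt,lbbg,dms}. The energy identity \eqref{eq:energy} is known; see for instance \cite[(5)--(7)]{rdv}. Rescaling by the norm of the starting point is familiar from fluid limits \cite{fmmp}. The least action principle was applied to the irreducibility of HMC by Canc\`es, Legoll and Stoltz \cite{cls}.

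Section~\ref{sec:erg} states the minorization condition. Section~\ref{sec:geo} states the tail estimate and deduces the main theorem. These two ingredients are proved in Section~\ref{sec:proofs}. The appendix, which the main theorem does not use, recovers the Harris recurrence result of \cite{dms}.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear form, $\B(x,R)$ for a closed ball, and $\Leb$ for the Lebesgue measure. For $V\ge1$ and a signed measure $\mu$, we set $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$; the choice $V\equiv1$ gives $\|\mu\|_{\mathrm{TV}}$. A set $\mathsf C$ is $1$-small for a kernel $\mathrm P$ if some non-zero measure $\nu$ satisfies $\mathrm P(q,\cdot)\ge\nu$ for all $q\in\mathsf C$. The labels \textbf{A1}--\textbf{A4} and the numbers of statements in \cite{dms} are those of its arXiv version dated May 2019.

\section{Ergodicity of HMC}\label{sec:erg}

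An upper bound on the growth of $U$ is enough for a minorization on every ball.

\begin{theorem}\label{th:minor}
Let $h>0$ and $T\in\N^*$. Assume that $\nabla U$ is locally Lipschitz and that
\begin{equation}\label{eq:growth}
\limsup_{\|q\|\to\infty}\frac{U(q)}{\|q\|^2}<\frac1{2h^2T^2}.
\end{equation}
Then for every $R>0$ there exists $\varepsilon>0$ such that, for all $x\in\B(0,R)$ and all Borel sets $\mathsf A\subset\B(0,R)$,
\[
\PhT(x,\mathsf A)\ge\varepsilon\Leb(\mathsf A).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-minor}.
\end{proof}

In particular, $\PhT$ is $\Leb$-irreducible and aperiodic, and compact sets are $1$-small. A $\pi$-irreducible aperiodic kernel with invariant probability $\pi$ is recurrent, and converges to $\pi$ in total variation from $\pi$-almost every point \cite[Theorem~1]{tierney}. So $\PhT$ has these properties too.

These are the conclusions of \cite[Theorem~2]{dms}, where the following assumption is made for some $\beta\in[0,1]$.

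\begin{hyp}{A1$(\beta)$}
$\nabla U$ is $L_1$-Lipschitz, and $\|\nabla U(q)\|\le M_1(1+\|q\|^\beta)$ for some constant $M_1$ and all $q$.
\end{hyp}

If $\beta<1$, then $U(q)=o(\|q\|^2)$ and \eqref{eq:growth} holds for all $h$ and $T$. If $\beta=1$, it is also assumed in \cite{dms} that
\begin{equation}\label{eq:dms-step}
(1+u+u^2/2+u^3/4)^T<2,\qquad u=hL_1^{1/2}.
\end{equation}
Bernoulli's inequality then gives $L_1h^2T^2<1$. This implies \eqref{eq:growth}, whose left-hand side is at most $L_1/2$. Thus Theorem~\ref{th:minor} contains \cite[Theorem~2]{dms}.

The proof combines the least action argument, which \cite{cls} uses for potentials bounded above, with the Lipschitz comparison of volumes used in \cite[Section~4]{dms}. The discrete action also appears in \cite{bre}, where it is shown to be strongly convex for short integration times. For ergodicity with larger step sizes when the tails are Gaussian, see \cite[Section~6]{dgksv}.

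\section{Geometric ergodicity of HMC}\label{sec:geo}

Let $V:\R^d\to[1,\infty)$ be measurable. A kernel $\mathrm P$ with invariant probability $\pi$ is $V$-uniformly geometrically ergodic if there are $C<\infty$ and $\rho\in(0,1)$ such that
\[
\|\mathrm P^n(q,\cdot)-\pi\|_V\le C\rho^nV(q),\qquad q\in\R^d,\ n\in\N^* .
\]
We use Harris' theorem in the following form \cite[Theorems~1.2 and~3.2]{hm}.

\begin{theorem}[Harris]\label{th:harris}
Let $\mathrm P$ be a Markov kernel such that $\mathrm PV\le\lambda V+b$ for some $\lambda\in(0,1)$ and $b<\infty$, and such that every level set $\{V\le M\}$ is $1$-small. Then $\mathrm P$ has a unique invariant probability and is $V$-uniformly geometrically ergodic.
\end{theorem}

Here are the assumptions of \cite{dms}, for $m\in(1,2]$.

\begin{hyp}{A2$(m)$}
For some $A_1>0$, $A_2\in\R$ and all $q$, we have $\ps{\nabla U(q)}{q}\ge A_1\|q\|^m-A_2$.
\end{hyp}

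\begin{hyp}{A3$(m)$}
$U$ is of class $C^3$ and, for some $A_3,A_4>0$,
\begin{enumerate}[(i)]
\item $\|D^jU(q)\|\le A_3(1+\|q\|)^{m-j}$ for $j=2,3$ and all $q$;
\item $\ps{\nabla^2U(q)\nabla U(q)}{\nabla U(q)}\ge A_4\|q\|^{3m-4}$ for all $q$ outside a ball.
\end{enumerate}
\end{hyp}

\begin{hyp}{A4}
$U(q)=\ps{\Sigma q}{q}/2+\tU(q)$, where $\Sigma$ is positive definite and $\tU$ is of class $C^1$. For some $A_5\ge0$ and $\varrho\in[1,2)$, $\nabla\tU$ is $A_5$-Lipschitz and, for all $q$,
\[
|\tU(q)|\le A_5(1+\|q\|^\varrho),\qquad\|\nabla\tU(q)\|\le A_5(1+\|q\|^{\varrho-1}).
\]
\end{hyp}

We work with a single condition which covers all the cases.

\begin{hyp}{B$(m)$}
$U=W+\tU$, where $W$ satisfies \textup{\textbf{A2}$(m)$} and \textup{\textbf{A3}$(m)$}, $\nabla\tU$ is Lipschitz, and $\|\nabla\tU(q)\|=o(\|q\|^{2m-3})$ as $\|q\|\to\infty$.
\end{hyp}

Under \textbf{B}$(m)$, the constants $A_1,\dots,A_4$ are those of $W$. The Hessian of $W$ is bounded, so $\nabla U$ is Lipschitz. Integrating the bound \textbf{A3}$(m)$-(i) along a ray gives
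\begin{equation}\label{eq:gradW}
\|\nabla W(q)\|\le\|\nabla W(0)\|+\frac{A_3}{m-1}\|q\|^{m-1}.
\end{equation}

The main step is to show that a proposal made from far away is accepted and moves a long way inwards.

\begin{proposition}\label{prop:tail}
Assume \textup{\textbf{B}$(m)$} for some $m\in(1,2]$. There exist $\kappa,\eta>0$, depending only on $m,A_1,A_3,A_4$, with the following property. Fix $p\in\R^d$, $h>0$ and $T\in\N^*$, with $hT\le\eta$ if $m=2$. Then, for all $q$ of sufficiently large norm,
\[
\alpha(q,p)=1\qquad\text{and}\qquad\|\tPhi(q,p)\|\le\|q\|-\kappa h^2T^2\|q\|^{m-1}.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof-tail}.
\end{proof}

For $a>0$, set $V_a(q)=\rme^{a\|q\|}$.

\begin{theorem}\label{th:main}
Let $h>0$ and $T\in\N^*$. In each of the following cases, $\PhT$ is $V_a$-uniformly geometrically ergodic for every $a>0$.
\begin{enumerate}[(a)]
\item \textup{\textbf{A2}$(m)$} and \textup{\textbf{A3}$(m)$} hold for some $m\in(1,2)$.
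\item \textup{\textbf{A2}$(2)$} and \textup{\textbf{A3}$(2)$} hold and $hT<\bar S$, where $\bar S>0$ depends only on $A_1,A_3,A_4$.
\item \textup{\textbf{A4}} holds and $hT<\bar S$, where $\bar S>0$ depends only on $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases (a) and (b), \textbf{B}$(m)$ holds with $\tU=0$. In case (c), we may take $\Sigma$ symmetric, with extreme eigenvalues $0<\sigma_-\le\sigma_+$. Then \textbf{B}$(2)$ holds with $W(q)=\ps{\Sigma q}{q}/2$ and $(A_1,A_2,A_3,A_4)=(\sigma_-,0,\sigma_+,\sigma_-^3)$. It therefore suffices to argue under \textbf{B}$(m)$, assuming when $m=2$ that $hT<\bar S=\min(\eta,A_3^{-1/2})$.

\emph{Minorization.} By \eqref{eq:gradW} and $\|\nabla\tU(q)\|=o(\|q\|)$, the left-hand side of \eqref{eq:growth} is at most $0$ if $m<2$, and at most $A_3/2$ if $m=2$. So Theorem~\ref{th:minor} applies, and the level sets of $V_a$ are $1$-small.

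\emph{Drift.} By \eqref{eq:kernel},
\begin{equation}\label{eq:ratio}
\frac{\PhT V_a(q)}{V_a(q)}=\int_{\R^d}\Big[\alpha(q,p)\,\rme^{a(\|\tPhi(q,p)\|-\|q\|)}+1-\alpha(q,p)\Big]\phi(p)\,\rmd p .
\end{equation}
By Proposition~\ref{prop:tail}, the bracket tends to $0$ as $\|q\|\to\infty$, for each $p$. The same proposition shows that the continuous function $q\mapsto\|\tPhi(q,0)\|-\|q\|$ is negative outside a ball, hence bounded above by some $C\ge0$. If $\Lambda$ is a Lipschitz constant of $\tPhi$, the bracket is then at most $\rme^{a(C+\Lambda\|p\|)}$, which is integrable against $\phi$. Thus the ratio \eqref{eq:ratio} is bounded, and it tends to $0$ at infinity by dominated convergence. It follows that $\PhT V_a\le V_a/2+b$ for some $b<\infty$, and Theorem~\ref{th:harris} applies.
\end{proof}

Theorem~\ref{th:main} contains \cite[Theorem~9]{dms}. Case (a) is the same. In case (b), \cite{dms} requires the stronger condition $hT^{3/2}<\bar S$. In case (c), its threshold is allowed to depend on $A_5$ as well as on $\Sigma$.

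The drift and minorization inequalities above are preserved by finite convex combinations of kernels. The theorem therefore extends to a random number of steps with finite support. We do not discuss the infinite mixtures allowed in \cite[Theorem~10]{dms}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:minor}}\label{sec:proof-minor}

Fix $R>0$. We first show that there exists $M<\infty$ such that
\begin{equation}\label{eq:onto}
\B(0,R)\subset\tPhi\big(x,\B(0,M)\big)\qquad\text{for all }x\in\B(0,R).
\end{equation}
Let $x,y\in\B(0,R)$. To a sequence $(q_0,\dots,q_T)$ with $q_0=x$ and $q_T=y$, associate the action
\[
\mathcal A=\frac12\sum_{k=0}^{T-1}\|q_{k+1}-q_k\|^2-h^2\sum_{k=1}^{T-1}U(q_k).
\]
By \eqref{eq:growth}, there are $c\ge0$ and $0<\ell<1/(2h^2T^2)$ such that $U(q)\le c+\ell\|q\|^2$ for all $q$. With $\Delta=\max_k\|q_k-x\|$, the Cauchy--Schwarz inequality gives
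\[
\mathcal A\ge\frac{\Delta^2}{2T}-h^2T\{c+\ell(R+\Delta)^2\},
\]
and the right-hand side tends to $+\infty$ with $\Delta$. On the other hand, the sequence whose interior points are all $0$ has action at most $2R^2+h^2T|U(0)|$. Hence $\mathcal A$ attains its minimum, at a sequence for which $\Delta$ is bounded independently of $x$ and $y$. (If $T=1$, there is only one sequence.)

At the minimum, the gradient of $\mathcal A$ with respect to each interior point vanishes:
\[
q_{k+1}-q_k=q_k-q_{k-1}-h^2\nabla U(q_k),\qquad 0<k<T .
\]
So \eqref{eq:positions} holds with $p_0=(q_1-x)/h+(h/2)\nabla U(x)$, and $\tPhi(x,p_0)=y$. Since $p_0$ is bounded independently of $x$ and $y$, this proves \eqref{eq:onto}.

On the compact set $\B(0,R)\times\B(0,M)$, the map $\tPhi$ is $\Lambda$-Lipschitz for some $\Lambda>0$, and the positive continuous function $\alpha(x,p)\phi(p)$ is at least some $\delta>0$. Let $x\in\B(0,R)$, let $\mathsf A\subset\B(0,R)$ be a Borel set, and put $\mathsf N=\{p\in\B(0,M):\tPhi(x,p)\in\mathsf A\}$. By \eqref{eq:onto}, $\tPhi(x,\mathsf N)=\mathsf A$. A $\Lambda$-Lipschitz map between subsets of $\R^d$ multiplies the Lebesgue measure by at most $\Lambda^d$, so
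\[
\PhT(x,\mathsf A)\ge\delta\Leb(\mathsf N)\ge\delta\Lambda^{-d}\Leb(\mathsf A).
\]
This proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:tail}}\label{sec:proof-tail}

We begin with the energy identity. For $f\in C^1(\R^d)$, consider the error of the trapezoidal rule,
\[
E_f(x,y)=f(y)-f(x)-\tfrac12\ps{\nabla f(x)+\nabla f(y)}{y-x}.
\]
With suprema taken over the segment $[x,y]$, it satisfies
\begin{equation}\label{eq:trapezoid}
|E_f(x,y)|\le2\|y-x\|\sup\|\nabla f\|,\qquad
|E_f(x,y)|\le\tfrac1{12}\|y-x\|^3\sup\|D^3f\| .
\end{equation}
The second bound requires $f\in C^3$. It follows from $E_f(x,y)=-\frac12\int_0^1t(1-t)\psi'''(t)\,\rmd t$, where $\psi(t)=f(x+t(y-x))$.

Write $g_k=\nabla U(q_k)$. By \eqref{eq:leapfrog}, $p_k=p_{k+1/2}+\frac h2g_k$ and $p_{k+1}=p_{k+1/2}-\frac h2g_{k+1}$. Expanding the squares gives
\[
\tfrac12\|p_{k+1}\|^2-\tfrac12\|p_k\|^2=-\tfrac12\ps{g_k+g_{k+1}}{q_{k+1}-q_k}+\tfrac{h^2}8\big(\|g_{k+1}\|^2-\|g_k\|^2\big).
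\]
Adding $U(q_{k+1})-U(q_k)$ and summing over $k$, we obtain
\begin{equation}\label{eq:energy}
H(q_T,p_T)-H(q_0,p_0)=\frac{h^2}8\big(\|\nabla U(q_T)\|^2-\|\nabla U(q_0)\|^2\big)+\sum_{k=0}^{T-1}E_U(q_k,q_{k+1}).
\end{equation}

The next lemma concerns a short trajectory which starts on the unit sphere, almost at rest.

\begin{lemma}\label{lem:short}
For every $K\ge1$ there exists $\eta\in(0,1)$, depending only on $K$, with the following property. Let $U\in C^1(\R^d)$, $W\in C^3(\R^d)$, $h>0$, $T\in\N^*$ and $q_0,p_0\in\R^d$ with $\|q_0\|=1$. Set $s=hT$, $G=\nabla W(q_0)$ and $\mathsf C=\B(q_0,1/2)$. Assume that
\begin{gather}
\max_{j=1,2,3}\,\sup_{\mathsf C}\|D^jW\|\le K,\qquad\ps{G}{q_0}\ge1/K,\qquad\ps{\nabla^2W(q_0)G}{G}\ge1/K,\label{eq:hypW}\\
s\le\eta,\qquad\|p_0\|\le\eta s,\qquad\sup_{\mathsf C}\|\nabla U-\nabla W\|\le\eta h^2.\label{eq:hypsmall}
\end{gather}
Then the trajectory \eqref{eq:leapfrog} satisfies $\|q_T\|\le1-s^2/(4K)$ and $H(q_T,p_T)\le H(q_0,p_0)$.
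\end{lemma}

\begin{proof}
The constants implied by $O(\cdot)$ depend only on $K$. We take $\eta$ such that $(K+2)\eta^2\le1/2$, and use freely that $h\le s\le\eta<1$.

\emph{The trajectory.} On $\mathsf C$ we have $\|\nabla U\|\le K+1$. If $k<T$ and $q_0,\dots,q_k\in\mathsf C$, then \eqref{eq:positions}, applied to the indices $0,\dots,k$, gives
\begin{equation}\label{eq:steps}
\|q_{k+1}-q_k\|\le(K+2)hs,\qquad\|q_{k+1}-q_0\|\le(K+2)s^2\le1/2 .
\end{equation}
By induction, $q_0,\dots,q_T\in\mathsf C$ and \eqref{eq:steps} holds for all $k<T$. Consequently $\|\nabla U(q_k)-G\|\le\eta h^2+K(K+2)s^2=O(\eta)$ for all $k\le T$. Summing \eqref{eq:positions} and using $\sum_{k<T}(k+1/2)=T^2/2$, we get
\[
q_T-q_0=-\frac{s^2}2G+O(\eta s^2).
\]

\emph{Taylor expansion.} If $f$ is of class $C^2$ near $\mathsf C$, and its first two derivatives are $O(1)$ on $\mathsf C$, it follows that
\[
f(q_T)-f(q_0)=-\frac{s^2}2\ps{\nabla f(q_0)}{G}+O(\eta s^2).
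\]
We apply this to $f=\|\cdot\|$ and to $f=\|\nabla W\|^2$, whose gradients at $q_0$ are $q_0$ and $2\nabla^2W(q_0)G$. By \eqref{eq:hypW},
\begin{align}
\|q_T\|-1&\le s^2\{-1/(2K)+O(\eta)\},\label{eq:inward}\\
\|\nabla W(q_T)\|^2-\|\nabla W(q_0)\|^2&\le s^2\{-1/K+O(\eta)\}.\label{eq:graddrop}
\end{align}

\emph{The energy.} On $\mathsf C$ we have $\|\nabla U\|^2-\|\nabla W\|^2=O(\eta h^2)=O(\eta s^2)$, so \eqref{eq:graddrop} also holds with $U$ in place of $W$. Next, $E_U=E_{U-W}+E_W$. Applying the two bounds \eqref{eq:trapezoid} to these two terms respectively, and using \eqref{eq:steps}, we find
\[
E_U(q_k,q_{k+1})=O(\eta h^2\cdot hs)+O(h^3s^3)=O(\eta h^3s).
\]
The sum of these $T$ errors is $O(\eta h^2s^2)$. Hence \eqref{eq:energy} yields
\begin{equation}\label{eq:energydrop}
H(q_T,p_T)-H(q_0,p_0)\le h^2s^2\{-1/(8K)+O(\eta)\}.
\end{equation}
For $\eta$ small enough in terms of $K$, \eqref{eq:inward} and \eqref{eq:energydrop} give the two claims.
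\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Let $K=\max\{1,\,4A_3/(m-1),\,2/A_1,\,1/A_4\}$ and $\kappa=1/(4K)$, and let $\eta$ be given by Lemma~\ref{lem:short}. Let $(q_k,p_k)$ be the trajectory issued from $(q,p)$. Put $r=\|q\|$ and
\[
U_r(x)=r^{-m}U(rx),\qquad W_r(x)=r^{-m}W(rx),\qquad h_r=r^{m/2-1}h .
\]
Since $\nabla U_r(x)=r^{1-m}\nabla U(rx)$, substitution in \eqref{eq:leapfrog} shows that $(x_k,v_k)=(r^{-1}q_k,r^{-m/2}p_k)$ is a leapfrog trajectory for the potential $U_r$ and the step size $h_r$. Its energy is $U_r(x_k)+\|v_k\|^2/2=r^{-m}H(q_k,p_k)$, and $\|x_0\|=1$. We check that Lemma~\ref{lem:short} applies to it for large $r$, uniformly in the direction $x_0$.

If $x\in\B(x_0,1/2)$, then $1/2\le\|x\|\le3/2$. For large $r$, \eqref{eq:gradW}, \textbf{A2}$(m)$ and \textbf{A3}$(m)$ therefore give
\begin{align*}
\|\nabla W_r(x)\|&\le r^{1-m}\|\nabla W(0)\|+\tfrac32A_3/(m-1)\le K,\\
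\|D^jW_r(x)\|&\le A_3\,r^{j-m}(r/2)^{m-j}\le4A_3\le K\qquad(j=2,3),\\
\ps{\nabla W_r(x_0)}{x_0}&\ge A_1-A_2r^{-m}\ge1/K,\\
\ps{\nabla^2W_r(x_0)\nabla W_r(x_0)}{\nabla W_r(x_0)}&\ge r^{4-3m}A_4r^{3m-4}\ge1/K .
\end{align*}
This is \eqref{eq:hypW}. The duration $s_r=h_rT=r^{m/2-1}hT$ tends to $0$ if $m<2$, and equals $hT\le\eta$ if $m=2$. Moreover, as $r\to\infty$,
\[
\frac{\|v_0\|}{s_r}=\frac{\|p\|}{hT\,r^{m-1}}\to0,\qquad
\sup_{x\in\B(x_0,1/2)}\frac{\|\nabla U_r(x)-\nabla W_r(x)\|}{h_r^2}
\le\sup_{r/2\le\|y\|\le3r/2}\frac{\|\nabla\tU(y)\|}{h^2r^{2m-3}}\to0 .
\]
So \eqref{eq:hypsmall} also holds for large $r$. The lemma gives $H(q_T,p_T)\le H(q,p)$, that is $\alpha(q,p)=1$, and
\[
\|q_T\|=r\|x_T\|\le r(1-\kappa s_r^2)=r-\kappa h^2T^2r^{m-1}.\qedhere
\]
\end{proof}

The gain in the case $m=2$ can be read from the proof of the lemma. In \cite{dms}, each step is required to lower the energy, and a remainder of order $h^3s^3$ is compared with a decrease of order $h^4$. This forces $h^2T^3$ to be small. Over the whole trajectory, the remainders add up to $O(h^2s^4)$ and the decrease is of order $h^2s^2$, so only $s=hT$ has to be small.

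\appendix
\section{Harris recurrence for short integration times}

For completeness, we recover \cite[Theorem~1]{dms}, which needs no condition on the tails. Its hypothesis \eqref{eq:dms-step} implies $L_1h^2T^2<1$, and its assertions on irreducibility, aperiodicity and small sets follow from Theorem~\ref{th:minor}. The remaining assertions are the following. The uniqueness argument is a crude form of the convexity of the action \cite{bre}, and the passage from almost every starting point to all of them follows the idea of \cite[Corollary~2]{tierney}.

\begin{proposition}
Assume that $U\in C^2(\R^d)$, that $\nabla U$ is $L_1$-Lipschitz and that $L_1h^2T^2<1$. Then, for every $q$, the map $\tPhi(q,\cdot)$ is a $C^1$-diffeomorphism of $\R^d$. Denoting its inverse by $\Psi(q,\cdot)$, we have
\[
\PhT(q,\mathsf A)=\int_{\mathsf A}t(q,y)\,\rmd y+\omega(q)\delta_q(\mathsf A),
\]
where
\[
t(q,y)=\alpha(q,\Psi(q,y))\,\phi(\Psi(q,y))\,|\det D_y\Psi(q,y)|>0,\qquad
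\omega(q)=1-\int\alpha(q,p)\phi(p)\,\rmd p .
\]
The function $q\mapsto\int_{\mathsf A}t(q,y)\,\rmd y$ is lower semicontinuous for every Borel set $\mathsf A$. Moreover $\|\PhT^n(q,\cdot)-\pi\|_{\mathrm{TV}}\to0$ for every $q$, and $\PhT$ is Harris recurrent.
\end{proposition}

\begin{proof}
Suppose that $z_0=z_T=0$ and $\|z_{k+1}-2z_k+z_{k-1}\|\le L_1h^2\|z_k\|$ for $0<k<T$. With $\Delta=\max_k\|z_k\|$, summation by parts gives
\[
\Delta^2/T\le\sum_{k=0}^{T-1}\|z_{k+1}-z_k\|^2=-\sum_{k=1}^{T-1}\ps{z_k}{z_{k+1}-2z_k+z_{k-1}}\le L_1h^2T\Delta^2,
\]
so $z\equiv0$. Applied to the difference of two position sequences with the same endpoints, this shows that $\tPhi(q,\cdot)$ is injective. Applied to $z_k=(D_{p_0}q_k)v$, for which $z_1=hv$, it shows that the derivative of this map has trivial kernel. The map is onto by \eqref{eq:onto}. Hence $(q,p)\mapsto(q,\tPhi(q,p))$ is a $C^1$-diffeomorphism of $\R^{2d}$. A change of variables in \eqref{eq:kernel} gives the formula for $\PhT$. Since $t$ is continuous, Fatou's lemma gives the semicontinuity.

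Let $e(q)$ be the limit of the nonincreasing sequence $\|\PhT^n(q,\cdot)-\pi\|_{\mathrm{TV}}$. By Section~\ref{sec:erg}, $e=0$ almost everywhere. Thus $e\le\PhT e=\omega e$, and $e\equiv0$ because $\omega<1$.

Finally, let $\pi(\mathsf A)>0$; by invariance, this holds for every accessible set. Let $u(q)$ be the probability that the chain $(Q_n)$ started at $q$ visits $\mathsf A$ infinitely often. Since $u=\PhT^nu\to\pi(u)$, the function $u$ is constant, and $u\ge\lim_n\PhT^n(q,\mathsf A)=\pi(\mathsf A)>0$. By L\'evy's zero-one law, $u(Q_n)$ converges almost surely to $0$ or $1$. Hence $u\equiv1$.
\end{proof}

\end{document}
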